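# Log-concave targets and the comparison of RWM-within-Gibbs with random walk Metropolis algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the random walk Metropolis (RWM) algorithm with random-scan samplers that update one of $m$ blocks at a time. The target is an arbitrary log-concave density, in any dimension and with no smoothness assumption. Suppose that the RWM proposal is Gaussian with block-diagonal covariance and that its mean acceptance rate is bounded below. Up to logarithms of $m$, a RWM-within-Gibbs sampler with explicit selection probabilities and randomized step sizes then needs at most of order $\sqrt m$ times as many updates to reach a fixed small accuracy from a warm start. The same holds for the exact Gibbs sampler. The loss is only polylogarithmic for continuous targets whose normalized block scores have uniformly exponential tails. The factor $\sqrt m$ is attained in a hierarchical threshold model, for all fixed selection probabilities and all reversible coordinate updates. As an application, a suitably weighted coordinate hit-and-run algorithm samples any isotropic convex body in $\mathbb R^d$ to fixed accuracy in $\tilde O(d^{5/2})$ steps from a warm start.

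AMS subject classifications: Primary 60J22; secondary 65C40, 52A40.

Keywords: acceptance rate; coordinate hit-and-run; hierarchical model; mixing time; RWM-within-Gibbs; weak Poincaré inequality

## 1. Introduction

A user of the random walk Metropolis (RWM) algorithm must decide whether to move all components at once or to split them into blocks that are moved separately. The second option, RWM-within-Gibbs, allows larger steps and is widely believed to be at least as efficient. In this paper we determine to what extent this is true for log-concave targets.

The belief is mainly supported by asymptotic calculations for special targets. For i.i.d. components, full-dimensional updates are no better than partial ones in the diffusion limit [26], and [30] reaches a similar conclusion for blocks with different scales. For hierarchical targets, Bédard [7] finds that the mixing component and the other components explore their conditional distributions at different rates, and argues from this that RWM-within-Gibbs is superior; see also [6]. These results do not compare mixing times in a given dimension.

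Non-asymptotic theory has mostly treated the two samplers separately. Bounds for smooth, strongly log-concave targets are given in [2] for RWM, in [3] for the Gibbs sampler, and in [29] for RWM-within-Gibbs; non-uniform scans are studied in [27]. Comparisons such as [4] relate Metropolis-within-Gibbs to the exact Gibbs sampler. Less is known without smoothness. For the uniform distribution on a convex body containing a unit ball, with Poincaré constant $C_\pi$, the ball walk needs of order $d^2C_\pi$ steps from a warm start [16]. The first bounds for the Gibbs sampler had a much higher degree in $d$ ([19], [24], [25]), and a recent preprint [18] obtains $d^3C_\pi$.

We show that the worst-case cost of splitting a log-concave target into $m$ blocks is a factor $\sqrt m$ in the number of updates, up to logarithms. The comparison concerns warm starts, RWM proposals that are block-diagonal and have a non-vanishing acceptance rate, and well-chosen selection probabilities and step sizes. A sweep of $m$ block updates is then always worth about $\sqrt m$ RWM iterations or more. When the score has light tails it is worth about $m$, as diffusion limits predict. On a hierarchical model in which the mixing component is a threshold, it is worth at most of order $\sqrt m$, even with exact conditional sampling. The constants do not depend on the target or on the dimensions of the blocks.

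Several ideas in the proof are borrowed. We use the concave step-size function of Lovász [20], the localization lemma of [21], and Gaussian localization in the manner of [11]. We bound a variance by duality with a vector field, as in [12] and, for coordinate samplers, [18]. A multiscale decomposition near the boundary appears in [24]. The main new ingredient is a dimension-free trace inequality for the sublevel sets of a concave function (Lemma B.5). It prevents the vector field from concentrating where a given block can only make small moves, and it reduces the loss from $m$ to $\sqrt m$.

Section 2 describes the targets and samplers, and Section 3 states the comparison. The hierarchical example is studied in Section 4 and convex bodies in Section 5. Section 6 lists open questions. Proofs are in the appendices.

## 2. Framework

Write $x\in\mathbb R^d$ as $(x_1,\dots,x_m)$, where the block $x_i$ has dimension $d_i$, and let $\pi$ be the target density. Let $Z_i$ be a random vector that is standard normal in block $i$ and zero elsewhere, with $Z_1,\dots,Z_m$ independent, and put $Z=\sum_iZ_i$. The kernel $P_{i,t}$ updates block $i$ with step size $t$:

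1. given the state $x$, generate the candidate $x'=x+tZ_i$;
2. move to $x'$ with probability $\min\{1,\pi(x')/\pi(x)\}$, and otherwise stay at $x$.

The full-dimensional RWM kernel $R_t$ uses the candidate $x+tZ$ instead. Any Gaussian proposal with a nonsingular block-diagonal covariance becomes $\mathcal N(x,I_d)$ after a linear change of variables in each block. We therefore take $R=R_1$ as the reference algorithm. Its mean acceptance rate is
$$a=\mathbb E\int\min\{\pi(x),\pi(x+Z)\}\,\mathrm dx .$$

For a $\pi$-reversible kernel $Q$, the Dirichlet form is $\mathcal E(Q,f)=\langle f,(I-Q)f\rangle_\pi$ and the warm-start mixing time is
$$T_Q(M,\varepsilon)=\min\{k:\|\nu Q^k-\pi\|_{TV}\le\varepsilon\ \text{ for all probability measures }\nu\le M\pi\}.$$
Throughout, $M\ge2$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/2$ is a small universal constant. We put $L=\log(mM/\varepsilon)$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\mathbb V$ denotes variance.

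### 2.1. Assumptions on the target density

Our only assumption is that $\pi=e^{-V}$ with $V:\mathbb R^d\to\mathbb R\cup\{\infty\}$ convex. Kinks and hard constraints are allowed. The Poincaré constant $C_\pi$, which is finite, is the smallest number such that $\mathbb V_\pi(f)\le C_\pi\int|\nabla f|^2\mathrm d\pi$ for all locally Lipschitz $f$.

The Fisher information, which measures roughness in optimal scaling theory, may be infinite here. We use first moments instead. A log-concave density has bounded variation, and for a seminorm $F$ we write
$$\int F(\nabla\pi)=\int_0^\infty\!\!\int_{\partial\{\pi>u\}}F(\mathbf n)\,\mathrm d\mathcal H^{d-1}\,\mathrm du ,$$
where $\mathbf n$ is the unit normal. By the coarea formula this equals $\mathbb E_\pi[F(\nabla V)]$ plus the integral of $\pi F(\mathbf n)$ over the boundary of the support. The second term vanishes when $\pi$ is continuous. With $\nabla_i$ the gradient in block $i$, define
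$$S=\int|\nabla\pi|,\qquad h_i=\int|\nabla_i\pi|,\qquad \Lambda=\int\max_i\frac{|\nabla_i\pi|}{h_i}. \tag{1}$$
The mean rejection rate of $P_{i,t}$ is asymptotically proportional to $th_i$ as $t\to0$, so $1/h_i$ is the natural step size for block $i$. The number $\Lambda\in[1,m]$ measures how far the largest block score exceeds its usual size. The Cauchy–Schwarz and Minkowski inequalities give
$$\sum_ih_i\le\sqrt m\,S,\qquad \sum_ih_i^2\le S^2. \tag{2}$$

### 2.2. Form of the within-Gibbs samplers

Near a constraint, a block may need a step much smaller than $1/h_i$. We allow for this by shrinking the step at random (see [14] for a study of randomized step sizes), and set
$$P_i=\sum_{k\ge0}\frac1{(k+1)(k+2)}\,P_{i,\,2^{-k}/h_i}.$$
Let $G_i$ be the kernel that draws block $i$ from its full conditional. For positive selection probabilities $p=(p_1,\dots,p_m)$, the RWM-within-Gibbs and Gibbs samplers are
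$$P^{(p)}=\sum_ip_iP_i,\qquad G^{(p)}=\sum_ip_iG_i .$$
One iteration updates a single block. An iteration of $P^{(p)}$, like one of $R$, requires one new evaluation of $\pi$.

## 3. Comparison of the samplers

The first result bounds the mixing time of every random scan.

**Theorem 1.** *Let $\pi$ be log-concave, let $p$ be any vector of positive selection probabilities, and define*
$$\Gamma(p)=\int\max_i\frac{h_i\,|\nabla_i\pi|}{p_i}.$$
*Then, for $Q=P^{(p)}$ and for $Q=G^{(p)}$,*
$$T_Q(M,\varepsilon)\le C\,(M/\varepsilon)^2L^5\;C_\pi\,\Gamma(p).$$

*Proof.* See Appendix A.1. □

A RWM algorithm with a reasonable acceptance rate needs at least of order $C_\pi S^2$ iterations. Choosing $p$ so that $\Gamma(p)$ is small relative to $S^2$ leads to the main result.

**Theorem 2.** *Let $\pi$ be log-concave, and let the RWM algorithm $R$ have mean acceptance rate $a$. Take*
$$p_i=\frac12\left(\frac{h_i}{\sum_jh_j}+\frac{h_i^2}{\sum_jh_j^2}\right). \tag{3}$$
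*Then, for $Q=P^{(p)}$ and for $Q=G^{(p)}$,*
$$T_Q(M,\varepsilon)\le C\,(M/\varepsilon)^2L^5\;\frac{\min\{\sqrt m,\Lambda\}}{a^2}\;T_R(M,\varepsilon). \tag{4}$$

*Proof.* See Appendix A.2. □

Fix $M$, $\varepsilon$ and an acceptance rate such as $0.234$. When the number of blocks is bounded, as in the hierarchical samplers of [7], splitting a log-concave target costs at most a constant factor in any dimension.

Suppose instead that $m$ is large, that $\pi$ is continuous, and that $\mathbb E_\pi\exp\{|\nabla_iV|/(bh_i)\}\le2$ for all $i$. Jensen's inequality gives $\Lambda\le b\log(2m)$. Up to $b$ and logarithms, a single block update is then as useful as a full RWM iteration. All Gaussian targets satisfy this condition with a universal $b$.

**Remark 3.** *The $G_i$ may be replaced by any reversible, positive semidefinite block updates whose spectral gaps on the full conditionals are all at least $\kappa$. The Dirichlet form decreases by a factor of at most $1/\kappa$, so Theorems 1 and 2 hold with this extra factor. For such conditional gaps in the case of locally tuned scalar RWM updates, see [29].*

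**Remark 4.** *Some dependence on $a$ is necessary. Let $\pi$ be uniform on $\{|x_1+x_2|\le1,\ |x_1-x_2|\le\eta\}$ with $\eta$ small. Then $a$ is of order $\eta$ and $R(x,\cdot)\ge c\eta\,\pi$, so RWM mixes in $O(1/a)$ steps. A coordinate update changes $x_1+x_2$ by at most $2\eta$, so by Lemma B.1(b) a reversible coordinate sampler needs at least of order $1/a^2$ steps. Some shape assumption is necessary as well: the Gibbs sampler is reducible for the uniform distribution on $(0,1)^2\cup(1,2)^2$, whereas $R$ is uniformly ergodic.*

### 3.1. Samplers with a common step size

A simpler form of the argument covers the uniform scan with one fixed step size.

**Proposition 5.** *There is a universal $c_1\in(0,1)$ such that, if $\pi$ is log-concave and $0<t\le c_1\varepsilon^2/(M^2S)$, the kernel $Q=m^{-1}\sum_iP_{i,t}$ satisfies*
$$T_Q(M,\varepsilon)\le C\,m\,C_\pi\,t^{-2}\log(M/\varepsilon).$$

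*Proof.* See Appendix A.3. □

With $m=1$, this is a bound for $R_t$ of the kind known for the ball walk [16], and we use it in this form below. For general $m$ it says that an untuned sweep is as good as one RWM iteration. Theorem 2 gains a further factor $\sqrt m$ by tuning.

## 4. A hierarchical threshold model

We now show that the factor $\min\{\sqrt m,\Lambda\}$ in (4) cannot be improved, except by logarithms. Let $n\ge2$ and $1\le\lambda\le\sqrt n$. Draw a threshold $\vartheta$ from the gamma distribution with shape $\lambda$ and rate $n$. Given $\vartheta$, let $y_i=\vartheta+E_i$ for $i=1,\dots,n$, where the $E_i$ are independent standard exponential variables. In the variables $\theta=\log\vartheta$ and $x_i=\log y_i$, the joint density is
$$\pi(\theta,x)\propto\exp\Big\{\lambda\theta+\sum_{i=1}^n(x_i-e^{x_i})\Big\}\,\mathbb 1\{\theta<\min_ix_i\}. \tag{5}$$
It is log-concave and has the hierarchical form $f_1(\theta)\prod_if(x_i|\theta)$. We use $m=n+1$ scalar blocks.

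**Theorem 6.** *For the target (5), $\Lambda\le C(\lambda+\log n)$ and the following hold.*

*(a) There is a step size $t$ such that $R_t$ has mean acceptance rate at least $1/2$ and $T_{R_t}(M,\varepsilon)\le C(M/\varepsilon)^5\,n$.*

*(b) Let $Q$ be any mixture, with fixed probabilities, of $\pi$-reversible kernels that each change one coordinate. Then $T_Q(M,\varepsilon)\ge n\lambda/64$.*

*Proof.* See Appendix A.4. □

For $\lambda=\sqrt n$, RWM needs $O(n)$ iterations. Every random-scan Gibbs sampler needs at least of order $n^{3/2}$, and so does every coordinatewise RWM-within-Gibbs sampler, however its variances are tuned locally.

The slow quantity is $\min_iy_i$. A coordinate update changes it with probability of order $1/n$, because the smallest component must be either moved or overtaken. By symmetry, no fixed scan can favour that component. RWM moves it at every accepted step.

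The support of $f(\cdot|\theta)$ depends on $\theta$, and $f_1$ depends on $n$, so (5) lies outside the assumptions of [7]. It shows that hierarchical structure and log-concavity together do not guarantee that within-Gibbs samplers need fewer updates.

## 5. Application to convex bodies

When $\pi$ is uniform on a convex body $D$ and the blocks are scalar, the Gibbs sampler is called coordinate hit-and-run. In this case $h_i$ is twice the volume of the projection of $D$ along the $i$th axis, divided by the volume of $D$.

**Corollary 7.** *Let $D\subset\mathbb R^d$, $d\ge2$, be a convex body containing a unit ball. Coordinate hit-and-run with selection probabilities $p_i\propto h_i$ satisfies*
$$T(M,\varepsilon)\le C(M/\varepsilon)^2\,d^{5/2}\,C_\pi\log^5(dM/\varepsilon).$$
*If $D$ is isotropic, that is, if $\pi$ has identity covariance, then $T(M,\varepsilon)\le C(M/\varepsilon)^2d^{5/2}\log^6(dM/\varepsilon)$.*

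*Proof.* Centre the ball at $0$. Then $d\,|D|=\int_{\partial D}x\cdot\mathbf n\ge|\partial D|$, so $S\le d$. By (2), $\Gamma(p)\le S\sum_ih_i\le d^{5/2}$, and Theorem 1 applies. An isotropic body contains a unit ball [15] and has $C_\pi\le C\log d$ by (F6) in Appendix C. □

This lowers the power of $d$ in [18] from $3$ to $5/2$. The bound of [18] is for the uniform scan and depends only logarithmically on $M/\varepsilon$, so neither result contains the other.

The weights are essential in the first bound of Corollary 7. The body
$$D=\{|x_1+x_2|\le4,\ |x_1-x_2|+\max_{j\ge3}|x_j|\le4\}$$
contains a unit ball and has bounded covariance, so $C_\pi\le C\log d$. The variable $x_1+x_2$ is uniform on $[-4,4]$, and $\mathbb E(x_1-x_2)^2\le C/d^2$. Under the uniform scan the Dirichlet form of $x_1+x_2$ is therefore at most $C/d^3$, and Lemma B.1(b) gives $T\ge cd^3$. By Proposition 5, RWM needs only $O(d^2\log d)$ steps for fixed $M$ and $\varepsilon$. Theorem 2 would thus also fail with the uniform scan.

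## 6. Discussion

For log-concave targets, warm starts and acceptance rates bounded below, Theorems 2 and 6 determine the worst-case cost of splitting up to logarithms. The comparison counts updates. It is conservative whenever a block update is cheaper than a full evaluation of the density, as is usual in hierarchical models.

We have not optimized the logarithms or the dependence on $M/\varepsilon$, and the correct power of $1/a$ lies between $1$ and $2$. The weights (3) depend on the target; they can be estimated from block rejection rates, but we have not analysed the cost of doing so. Deterministic scans, state-dependent scans, and targets that are not log-concave, such as the gamma-normal model of [7], are not covered. We also do not know whether the exponent $5/2$ in Corollary 7 can be lowered to $2$.

## References

[1] C. Andrieu, A. Lee, S. Power, A. Q. Wang, Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC, Ann. Statist. 50 (2022).

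[2] C. Andrieu, A. Lee, S. Power, A. Q. Wang, Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles, Ann. Appl. Probab. 34 (2024).

[3] F. Ascolani, H. Lavenant, G. Zanella, Entropy contraction of the Gibbs sampler under log-concavity, arXiv:2410.00858.

[4] F. Ascolani, G. O. Roberts, G. Zanella, Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models, arXiv:2403.09416.

[5] D. Bakry, I. Gentil, M. Ledoux, Analysis and Geometry of Markov Diffusion Operators, Springer, 2014.

[6] M. Bédard, Hierarchical models: Local proposal variances for RWM-within-Gibbs and MALA-within-Gibbs, Comput. Statist. Data Anal. 109 (2017).

[7] M. Bédard, Hierarchical models and the tuning of random walk Metropolis algorithms, J. Probab. Stat. (2019).

[8] S. Bobkov, Isoperimetric and analytic inequalities for log-concave probability measures, Ann. Probab. 27 (1999).

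[9] H. Brascamp, E. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, J. Funct. Anal. 22 (1976).

[10] Y. Chen, S. Chewi, A. Salim, A. Wibisono, Improved analysis for a proximal algorithm for sampling, COLT (2022).

[11] Y. Chen, R. Eldan, Hit-and-run mixing via localization schemes, arXiv:2212.00297.

[12] D. Cordero-Erausquin, M. Fradelizi, B. Maurey, The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems, J. Funct. Anal. 214 (2004).

[13] M. Fradelizi, Sections of convex bodies through their centroid, Arch. Math. 69 (1997).

[14] S. Grazzi, S. Livingstone, L. Riou-Durand, On randomized step sizes in Metropolis-Hastings algorithms, arXiv:2601.19710.

[15] R. Kannan, L. Lovász, M. Simonovits, Isoperimetric problems for convex bodies and a localization lemma, Discrete Comput. Geom. 13 (1995).

[16] R. Kannan, L. Lovász, M. Simonovits, Random walks and an $O^*(n^5)$ volume algorithm for convex bodies, Random Struct. Algorithms 11 (1997).

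[17] B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, Ars Inveniendi Analytica (2023).

[18] Y. Kook, S. Vempala, Spectral gaps of hit-and-run and coordinate hit-and-run, preprint (2026).

[19] A. Laddha, S. Vempala, Convergence of Gibbs sampling: coordinate hit-and-run mixes fast, Discrete Comput. Geom. 70 (2023).

[20] L. Lovász, Hit-and-run mixes fast, Math. Program. 86 (1999).

[21] L. Lovász, M. Simonovits, Random walks in a convex body and an improved volume algorithm, Random Struct. Algorithms 4 (1993).

[22] E. Milman, On the role of convexity in isoperimetry, spectral gap and concentration, Invent. Math. 177 (2009).

[23] D. Nualart, The Malliavin Calculus and Related Topics, second edition, Springer, 2006.

[24] H. Narayanan, A. Rajaraman, P. Srivastava, Sampling from convex sets with a cold start using multiscale decompositions, STOC (2023).

[25] H. Narayanan, P. Srivastava, On the mixing time of coordinate hit-and-run, Combin. Probab. Comput. 31 (2022).

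[26] P. Neal, G. Roberts, Optimal scaling for partially updating MCMC algorithms, Ann. Appl. Probab. 16 (2006).

[27] S. Power, Non-uniform random scans in Gibbs sampling and CAVI, arXiv:2609.00408.

[28] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, second edition, Cambridge University Press, 2014.

[29] C. Secchi, G. Zanella, Spectral gap of Metropolis-within-Gibbs under log-concavity, arXiv:2509.26175.

[30] C. Sherlock, P. Fearnhead, G. Roberts, The random walk Metropolis: linking theory and practice through a case study, Statist. Sci. 25 (2010).

## A. Appendix: Proofs of theorems

The lemmas used here are proved in Appendix B, and the classical facts (F1)–(F6) are stated in Appendix C. We begin with notation common to all proofs.

*Slices.* After changing $\pi$ on a null set, assume that $\{V<\infty\}$ is open. Then $K=\{(x,z):V(x)<z\}$ is open and convex, with bounded slices $K_z=\{V<z\}$. The log-concave probability density $\hat\pi(x,z)=e^{-z}\mathbb 1_K$ has marginal $\pi$. For a function $f$ of $x$, put
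$$e_{i,t}(x,z)=\mathbb E\big[(f(x+tZ_i)-f(x))^2\,\mathbb 1\{x+tZ_i\in K_z\}\big].$$
Since $\int e^{-z}\mathbb 1\{x,x'\in K_z\}\,\mathrm dz=\min\{\pi(x),\pi(x')\}$, we have
$$\int e_{i,t}\,\mathrm d\hat\pi=2\,\mathcal E(P_{i,t},f). \tag{A.1}$$
The same identity and the positive definiteness of the Gaussian kernel show that $P_{i,t}$ is positive semidefinite. In particular $\mathcal E(P_{i,t},f)\le\|f-G_if\|_\pi^2=\mathcal E(G_i,f)$.

*Local step sizes and cutoff.* On $K$, define
$$s_i(x,z)=\max\{t>0:\mathbb P(x+tZ_i\in K_z)\ge3/4\}.$$
The probability is continuous in $t$ and decreases from $1$ to $0$, so $0<s_i<\infty$. Given $t_1,\dots,t_m>0$, let
$$s=\min_is_i/t_i,\qquad\chi=\omega(s),\qquad\omega(u)=\min\{1,(u-1)_+\},\qquad \eta=\hat\pi(\chi<1).$$
By Lemma B.3, the set $\Omega=\{\chi>0\}$ is open and convex, and $\chi$ is concave on $\Omega$. By the same lemma, each $\chi(\cdot,z)$ has compact support in $K_z$, and almost everywhere
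$$|\nabla_i\chi|\le4/s_i. \tag{A.2}$$
Our choices of $t_i$ will ensure that $\eta<1$, so that $\Omega$ is not empty.

*Gaussian localization.* Fix $\rho$ with $\rho^2\ge C_\pi$. Let $X$ be the first component of a draw from $\hat\pi$, and let $Y=X+\rho Z$. Given $Y=y$, the draw has density $\hat\pi_y\propto\hat\pi\,e^{-|x-y|^2/(2\rho^2)}$. Put
$$\mu_y=\chi^2\hat\pi_y,\qquad\mathcal V_y=\min_{b\in\mathbb R}\int(f-b)^2\mathrm d\mu_y .$$
If $0\le f\le1$, then $\mathbb V_{\hat\pi_y}(f)\le\mathcal V_y+\hat\pi_y(\chi<1)$. Lemma B.4(a) therefore gives
$$\mathbb V_\pi(f)\le2\,\mathbb E[\mathcal V_Y]+2\eta. \tag{A.3}$$

We shall prove inequalities of the form required by Lemma B.1(a). By density in $L^2(\pi)$, it suffices to consider smooth, compactly supported $f$ with $0\le f\le1$.

### A.1. Proof of Theorem 1

Write $\Gamma=\Gamma(p)$, fix $0<\delta\le1/32$, and set
$$\rho^2=8C_\pi\log(m/\delta),\qquad\delta'=\delta/\sqrt{2\log(2m)}.$$
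Let $N_i$ be the smallest integer such that
$$2^{-N_i}\le\delta'\Big(\frac{h_i^2}{p_i\Gamma}+\frac1m\Big).$$
Since $\Gamma\ge h_i^2/p_i$, we have $N_i\ge1$. Minimality gives
$$h_i^2\,2^{N_i}\le2p_i\Gamma/\delta',\qquad N_i\le C\log(m/\delta). \tag{A.4}$$
Put $\tau_{ik}=2^{-k}/h_i$, and build the cutoff with $t_i=\tau_{iN_i}$. Then $\int\max_it_i|\nabla_i\pi|\le2\delta'$. Lemma B.3(c), applied to the numbers $2t_i$, yields $\eta\le16\delta$.

Call $y$ *good* if $\hat\pi_y(\chi<1)\le1/4$ and $\hat\pi_y(s_i\ge1/(16h_i))\ge1/2$ for every $i$. Lemma B.3(c) gives $\hat\pi(s_i\ge1/(16h_i))\ge3/4$. By Markov's inequality and Lemma B.4(b),
$$\mathbb P(Y\text{ is not good})\le4\eta+me^{-\rho^2/(8C_\pi)}\le65\,\delta. \tag{A.5}$$

Fix a good $y$. The mean of $s_i$ under the normalized measure $\mu_y$ is at least $1/(64h_i)$. Let $w=(w_1,\dots,w_m)$ and $H_1,\dots,H_m$ be as in Lemma B.6. Applying Lemma B.5 to each scalar component of $w_i$ gives
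$$\int_{\{s_i<u\}}|w_i|^2\,\mathrm d\mu_y\le C\,u\,h_iH_i,\qquad u>0. \tag{A.6}$$

We now decompose block $i$ according to its local step size. On $\Omega$, let $\Psi_{-1}=0$, $\Psi_k=\omega(s_i/\tau_{ik})$ for $0\le k<N_i$, and $\Psi_{N_i}=1$. The functions $\psi_{ik}=\Psi_k-\Psi_{k-1}$, $0\le k\le N_i$, are nonnegative and sum to $1$. Lemma B.3(b) gives $|\nabla_is_i|\le2$, so $|\nabla_i\psi_{ik}|\le3/\tau_{ik}$. Where $\psi_{ik}>0$ we have $s_i>\tau_{ik}$, and also $s_i<4\tau_{ik}$ if $k\ge1$.

It follows that
$$\tau_{ik}^{-2}\int_{\{\psi_{ik}>0\}}|w_i|^2\,\mathrm d\mu_y\le C\,2^kh_i^2H_i .$$
For $k\ge1$ this is (A.6), and for $k=0$ it is immediate from the definition of $H_i$. Lemma B.2(b) also gives $\rho^{-2}\le3h_i^2$. Write $\mathsf e_{ik}(y)=\int e_{i,\tau_{ik}}\,\mathrm d\hat\pi_y$. Lemmas B.6 and B.7 yield
$$\mathcal V_y=\sum_i\sum_{k=0}^{N_i}\int\psi_{ik}\,\nabla_if\cdot w_i\,\mathrm d\mu_y\le C\sum_ih_iH_i^{1/2}\sum_{k=0}^{N_i}2^{k/2}\,\mathsf e_{ik}(y)^{1/2}.$$
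By the Cauchy–Schwarz inequality and $\sum_iH_i\le\rho^2\mathcal V_y$,
$$\mathcal V_y\le C\rho^2\sum_ih_i^2\Big(\sum_{k=0}^{N_i}2^{k/2}\,\mathsf e_{ik}(y)^{1/2}\Big)^2 .$$

We average over $Y$, using Minkowski's inequality and (A.1) for good $y$, and the bound $\mathcal V_y\le1$ otherwise. Together with (A.3) and (A.5), this gives
$$\mathbb V_\pi(f)\le C\rho^2\sum_ih_i^2\,2^{N_i}\max_{0\le k\le N_i}\mathcal E(P_{i,\tau_{ik}},f)+C\delta .$$
The maximum is at most $\mathcal E(G_i,f)$, and also at most $(N_i+2)^2\mathcal E(P_i,f)$. By (A.4), for either choice of $Q$,
$$\mathbb V_\pi(f)\le C\,\delta^{-1}\log^{7/2}(m/\delta)\,C_\pi\Gamma\;\mathcal E(Q,f)+C\delta .$$
Take $\delta=c\varepsilon^2/M^2$ and apply Lemma B.1(a), noting that $C_\pi\Gamma\ge1/3$ by Lemma B.2(b). □

### A.2. Proof of Theorem 2

If $p_i\ge h_i/(2\sum_jh_j)$ for all $i$, then $\Gamma(p)\le2S\sum_jh_j$. If $p_i\ge h_i^2/(2\sum_jh_j^2)$ for all $i$, then $\Gamma(p)\le2\Lambda\sum_jh_j^2$. The choice (3) satisfies both conditions. By (2) and Lemma B.2(a),
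$$\Gamma(p)\le2\min\{\sqrt m,\Lambda\}\,S^2\le8\min\{\sqrt m,\Lambda\}/a^2 .$$

In view of Theorem 1, it remains to show that $T_R(M,\varepsilon)\ge cC_\pi$. By (F6), there is a centred $1$-Lipschitz function $g$ with $\mathbb V_\pi(g)\ge cC_\pi$. The Poincaré inequality, applied to $g$ and $g^2$, gives $\mathbb E_\pi[g^4]\le5C_\pi^2$. Log-concavity gives $\min\{\pi(x),\pi(x+Z)\}\le\pi(x+uZ)$ for $0\le u\le1$, so
$$\mathcal E(R,g)\le\frac12\,\mathbb E\int_0^1\!\!\int(Z\cdot\nabla g(x+uZ))^2\,\pi(x+uZ)\,\mathrm dx\,\mathrm du=\frac12\int|\nabla g|^2\mathrm d\pi\le\frac12 .$$
Lemma B.1(b), applied to $g/\|g\|_\pi$, completes the proof. □

### A.3. Proof of Proposition 5

Take $\rho^2=C_\pi$ and $t_i=t$ for all $i$. Lemma B.3(c) gives $\eta\le8tS$, and Lemma B.2(b) gives $\rho^{-2}\le3S^2\le3t^{-2}$. For every $y$, Lemmas B.6 and B.7 with $\psi=1$ and $\tau=t$ yield
$$\mathcal V_y\le\frac Ct\sum_iH_i^{1/2}\Big(\int e_{i,t}\,\mathrm d\hat\pi_y\Big)^{1/2},\qquad\text{hence}\qquad\mathcal V_y\le\frac{C\rho^2}{t^2}\sum_i\int e_{i,t}\,\mathrm d\hat\pi_y .$$
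By (A.1) and (A.3), $\mathbb V_\pi(f)\le C\,m\,C_\pi t^{-2}\mathcal E(Q,f)+16tS$. Take $c_1=1/16$ and apply Lemma B.1(a). □

### A.4. Proof of Theorem 6

*Roughness.* Inside the support, $\nabla\log\pi=(\lambda,1-y_1,\dots,1-y_n)$, whose second moment is at most $Cn$. On each boundary face $\{\theta=x_i\}$, the $\theta$-component of the outer unit normal is $1/\sqrt2$. Integrating $\partial_\theta\pi=\lambda\pi$ over the support shows that the integral of $\pi$ over the boundary equals $\sqrt2\,\lambda$. Hence $S\le C\sqrt n$.

*Poincaré constant.* Write $x_i=\log(e^\theta+e^{\xi_i})$ with $\xi_i=\log E_i$. The variables $\theta,\xi_1,\dots,\xi_n$ are independent and log-concave, with bounded variances. By (F4), each has a bounded Poincaré constant. Since $0\le\partial x_i/\partial\xi_i\le1$, tensorization gives $\mathbb E[\mathbb V(f|\theta)]\le C\,\mathbb E|\nabla f|^2$.

Let $g(\theta)=\mathbb E[f|\theta]$. We have $\partial x_i/\partial\theta=\vartheta/(\vartheta+E_i)$, and its conditional second moment is at most $\int_0^\infty\vartheta^2(\vartheta+u)^{-2}\mathrm du=\vartheta$. By the Cauchy–Schwarz inequality,
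$$g'(\theta)^2\le(1+ne^\theta)\,\mathbb E[|\nabla f|^2\,|\,\theta].$$
Write $g=g_1+g_2$ with $g_1'=g'\,\mathbb 1\{ne^\theta\le1\}$. The Poincaré inequality for $\theta$ gives $\mathbb V(g_1)\le C\,\mathbb E|\nabla f|^2$. The potential of $\theta$ is $ne^\theta-\lambda\theta$, so the Brascamp–Lieb inequality in (F4) gives
$$\mathbb V(g_2)\le\mathbb E[(g_2')^2/(ne^\theta)]\le2\,\mathbb E|\nabla f|^2 .$$
Thus $C_\pi\le C$.

*The bound on $\Lambda$ and part (a).* By Lemma B.2(b), every $h_i$ is at least $c$. For the block $\theta$ it is at least $\lambda$. Adding the interior and boundary contributions,
$$\Lambda\le1+C\,\mathbb E\max_i|1-y_i|+C\lambda\le C(\lambda+\log n).$$
Proposition 5, with a single block and $t=c_1\varepsilon^2/(M^2S)$, gives the bound in (a). The mean rejection rate of $R_t$ is $\frac12\mathbb E\|\pi(\cdot+tZ)-\pi\|_1\le tS\le1/2$.

*Part (b).* Let $U=\min_jy_j$ and $U_i=\min_{j\ne i}y_j$. The variable $nU$ is gamma distributed with shape $\lambda+1$ and rate $1$. Hence $g=(nU-\lambda-1)/\sqrt{\lambda+1}$ has mean $0$, variance $1$ and fourth moment at most $6$.

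An update of $\theta$ leaves $U$ unchanged, and an update $Q_i$ of $x_i$ leaves $U_i$ unchanged. The difference $U_i-U$ is nonzero with probability $1/n$, and is then exponential with rate $n-1$. Therefore
$$\mathcal E(Q_i,U)=\mathcal E(Q_i,U-U_i)\le2\,\mathbb E(U-U_i)^2=\frac4{n(n-1)^2}.$$
It follows that $\mathcal E(Q,g)\le16/(n\lambda)$, and Lemma B.1(b) applies. □

## B. Appendix: Intermediate results

The first lemma is standard; part (a) is the usual consequence of a weak Poincaré inequality [1].

**Lemma B.1.** *Let $Q$ be $\pi$-reversible.*

*(a) Suppose that $Q$ is positive semidefinite, that $A\ge1$, and that $\mathbb V_\pi(f)\le A\,\mathcal E(Q,f)+\varepsilon^2/M^2$ whenever $0\le f\le1$. Then $T_Q(M,\varepsilon)\le CA\log(M/\varepsilon)$.*

*(b) If $g$ has mean $0$, variance $1$ and fourth moment at most $B$ under $\pi$, then $T_Q(M,\varepsilon)\ge1/(4\mathcal E(Q,g))$ for $\varepsilon<1/(512B)$.*

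We use (b) only with universal values of $B$, and this fixes $\varepsilon_0$.

*Proof.* (a) Let $f_k=Q^k(\mathrm d\nu/\mathrm d\pi)/M\in[0,1]$ and $v_k=\mathbb V_\pi(f_k)$. Positivity gives $v_k-v_{k+1}=\mathcal E(Q^2,f_k)\ge\mathcal E(Q,f_k)$. Hence $v_k\le e^{-k/A}+\varepsilon^2/M^2$. Finally $\|\nu Q^k-\pi\|_{TV}\le M\sqrt{v_k}/2$.

(b) Truncate $g$ at $\pm4\sqrt B$ and centre the result, obtaining $\tilde g$. Then $\|g-\tilde g\|_\pi\le1/4$, $|\tilde g|\le8\sqrt B$ and $\mathcal E(Q,\tilde g)\le\mathcal E(Q,g)$. The measure $\nu=(1+\tilde g/(8\sqrt B))\pi$ is at most $2\pi$. Since $u^k\ge1-k(1-u)$ on $[-1,1]$,
$$2\|\nu Q^k-\pi\|_{TV}\ge\frac{\langle\tilde g,Q^k\tilde g\rangle_\pi}{64B}\ge\frac{1/2-k\,\mathcal E(Q,g)}{64B}.$$
This is at least $1/(256B)$ when $k\le1/(4\mathcal E(Q,g))$. □

**Lemma B.2.** *(a) $a\le2/S$. (b) $h_i^2C_\pi\ge1/3$ for every $i$.*

*Proof.* (a) For $v\in\mathbb R^d$, the function
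$$t\mapsto\int\min\{\pi(x),\pi(x+tv)\}\,\mathrm dx=1-\tfrac12\|\pi(\cdot+tv)-\pi\|_1$$
is log-concave by (F1). It equals $1$ at $t=0$, with right derivative $-\frac12\int|v\cdot\nabla\pi|$. Thus $a\le\mathbb E\exp\{-\frac12\int|Z\cdot\nabla\pi|\}$. The integral is $S$ times an average of $|Z\cdot\mathbf n|$ over unit vectors $\mathbf n$. By Jensen's inequality, $a\le\mathbb Ee^{-S|\zeta|/2}\le2/S$, where $\zeta\sim\mathcal N(0,1)$.

(b) Let $q$ be the marginal density of one coordinate of block $i$. Then $h_i\ge\int|q'|=2\sup q$. The variance of $q$ is at least $1/(12\sup q^2)$ and at most $C_\pi$. □

**Lemma B.3.** *(a) Each $s_i$ is concave on $K$.*

*(b) If $\phi\ge0$ is concave on $K_z$, then $|\nabla_i\phi|\le2\phi/s_i$ wherever $\phi$ is differentiable. Moreover, $\min_is_i(x,z)\to0$ as $x$ approaches $\partial K_z$.*

*(c) For $u_1,\dots,u_m\ge0$,*
$$\hat\pi(s_i<u_i\text{ for some }i)\le4\min\Big\{\sqrt{2\log(2m)}\int\max_iu_i|\nabla_i\pi|,\ \int\Big(\sum_iu_i^2|\nabla_i\pi|^2\Big)^{1/2}\Big\}.$$
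*In particular $\hat\pi(s_i<u)\le4uh_i$.*

*Proof.* (a) For $j=0,1$, take $(x^j,z^j)\in K$ and put $r_j=s_i(x^j,z^j)$. The convex set $A_j$ of vectors $v$ in block $i$ with $x^j+r_jv\in K_{z^j}$ has Gaussian measure at least $3/4$. Let
$$(x,z,r)=(1-u)(x^0,z^0,r_0)+u(x^1,z^1,r_1),\qquad u'=ur_1/r .$$
By convexity of $K$, we have $x+rv\in K_z$ for every $v\in(1-u')A_0+u'A_1$. This set has Gaussian measure at least $3/4$ by (F1), so $s_i(x,z)\ge r$.

(b) With probability at least $3/4$,
$$0\le\phi(x+s_iZ_i)\le\phi(x)+s_i\nabla_i\phi(x)\cdot Z_i .$$
The upper quartile of $\mathcal N(0,1)$ exceeds $1/2$, which proves the inequality. For the second claim, take for $\phi$ the distance to a supporting hyperplane of $K_z$; then $|\nabla_i\phi|\ge m^{-1/2}$ for some $i$.

(c) If $s_i(x,z)<u_i$ for some $i$, then with probability more than $1/4$ one of the points $x+u_jZ_j$ lies outside $K_z$. Fix $Z_1,\dots,Z_m$, and apply (F2) on each slice to the convex hull of the vectors $\pm u_jZ_j$. The $\hat\pi$-measure of the pairs $(x,z)$ for which such a point lies outside $K_z$ is at most $\int\max_ju_j|Z_j\cdot\nabla\pi|$. Now take expectations. For centred normal variables $\zeta_j$ with standard deviations $\sigma_j$, the mean of $\max_j|\zeta_j|$ is at most $\sqrt{2\log(2m)}\max_j\sigma_j$, and also at most $(\sum_j\sigma_j^2)^{1/2}$. □

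Part (a) of the next lemma is the spectral gap bound for the proximal sampler [10].

**Lemma B.4.** *(a) If $\rho^2\ge C_\pi$, then $\mathbb V_\pi(f)\le2\,\mathbb E[\mathbb V_{\hat\pi_Y}(f)]$ for all $f\in L^2(\pi)$.*

*(b) If $\hat\pi(A)\ge3/4$, then $\mathbb P(\hat\pi_Y(A)<1/2)\le e^{-\rho^2/(8C_\pi)}$.*

*Proof.* (a) For a bounded function $g$,
$$\nabla_x\mathbb E[g(x+\rho Z)]=\rho^{-1}\mathbb E[Z\,g(x+\rho Z)].$$
The squared norm of this vector is at most $\rho^{-2}\mathbb V(g(Y)|X=x)$. The Poincaré inequality gives $\mathbb V(\mathbb E[g(Y)|X])\le\mathbb E[\mathbb V(g(Y)|X)]$, that is, $\mathbb V(\mathbb E[g(Y)|X])\le\frac12\mathbb V(g(Y))$. Taking adjoints, $\mathbb V(\mathbb E[f(X)|Y])\le\frac12\mathbb V_\pi(f)$, which is the claim.

(b) Let $B=\{y:\hat\pi_y(A)<1/2\}$, and suppose that $\beta=\mathbb P(Y\in B)>0$. Put $q(x)=\mathbb P(x+\rho Z\in B)$. Conditioning $Z$ on an event of probability $q$ moves its mean by at most $\sqrt{2\log(1/q)}$. Thus $|\nabla q|^2\le2\rho^{-2}q^2\log(1/q)$. By the Poincaré and Jensen inequalities,
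$$\mathbb V_\pi(\sqrt q)\le\frac{C_\pi}{2\rho^2}\,\mathbb E_\pi[q\log(1/q)]\le\frac{C_\pi}{2\rho^2}\,\beta\log(1/\beta).$$
The measure $(q/\beta)\hat\pi$ is the conditional law given $Y\in B$, so it gives $A$ mass at most $1/2$. Its total variation distance from $\hat\pi$ is therefore at least $1/4$. By the Cauchy–Schwarz inequality, the square of this distance is at most $1-(\mathbb E_\pi\sqrt{q/\beta})^2=\mathbb V_\pi(\sqrt q)/\beta$. Hence $\log(1/\beta)\ge\rho^2/(8C_\pi)$. □

**Lemma B.5 (trace inequality).** *Let $\nu$ be a probability density on an open convex set $\Omega\subset\mathbb R^d\times\mathbb R$, equal to $e^{-|x|^2/(2\rho^2)}$ times a positive log-concave function of $(x,z)$. Let $r\ge0$ be concave on $\Omega$, with $\int r\,\mathrm d\nu\ge b>0$. Then, for every $u>0$ and every function $\phi$ of $x$ that is locally $H^1$ on the projection of $\Omega$,*
$$\int_{\{r<u\}}\phi^2\,\mathrm d\nu\le C\,\frac ub\int(\phi^2+\rho^2|\nabla\phi|^2)\,\mathrm d\nu .$$

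*Proof.* By scaling, take $\rho=1$ and $b=2$. We may assume that $u<1/2$, since the claim is trivial otherwise.

*Reduction to one dimension.* Exhaust $\Omega$ by increasing bounded open convex sets $\Omega_j$ with closures in $\Omega$. Multiply $\nu$ by the log-concave function $\min\{1,j\operatorname{dist}(\cdot,\Omega_j^c)\}$ and renormalize. By monotone convergence, it suffices to treat a continuous, compactly supported $\nu$ with $\int r\,\mathrm d\nu>1$. By mollification we may then take $\phi$ continuously differentiable.

If the inequality fails with constant $C$, the lower semicontinuous functions
$$(r-1)\,\nu\qquad\text{and}\qquad\big(\phi^2\mathbb 1\{r<u\}-\tfrac12Cu(\phi^2+|\nabla\phi|^2)\big)\,\nu$$
both have positive integrals. By (F3), they both have positive integrals on some needle. It is therefore enough to prove the inequality for a log-concave probability density $q$ on a bounded segment, under which $r$ has mean at least $1$. If the segment is a single point, there is nothing to prove.

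Parametrize the segment linearly by $v$, with the mean of $q$ at $v=0$. Let $\ell$ be the right endpoint of the support of $q$. By symmetry it suffices to treat $v>0$. Jensen's inequality gives $r(0)\ge1$, so $r(v)\ge1-v/\ell$ by concavity. Hence
$$\{v>0:r(v)<u\}\subset J=((1-u)\ell,\ell)\subset(\ell/2,\ell).$$
By (F4) and unimodality,
$$q(v)\le e\,q(v')\qquad\text{for }0\le v'\le v. \tag{B.1}$$

*Segments on which $x$ is constant.* Here $\phi$ is constant. By (B.1), $q\le2e/\ell$ on $J$, so $\int_Jq\le2eu$ as required.

*Other segments.* Choose $v$ so that $x$ moves at unit speed. Then $|\phi'|\le|\nabla\phi|$, and $q\,e^{v^2/2}$ is log-concave. Put $l=\min\{\ell/4,1/\ell\}$. For $v\in J$,
$$\phi(v)^2\le\frac2l\int_{v-l}^v(\phi^2+l^2\phi'^2).$$
Multiply by $q(v)$, use (B.1), and integrate over $J$. Since $\ell l\le1$, and $\ell/l\le4+16v^2$ for $v\ge\ell/4$, we obtain
$$\int_J\phi^2q\le2eu\int_{\ell/4}^{\ell}\Big(\frac\ell l\,\phi^2+\ell l\,\phi'^2\Big)q\le2eu\int\big((4+16v^2)\phi^2+\phi'^2\big)q .$$
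Finally, the entropy inequality and the last statement of (F4) give
$$\frac14\int v^2\phi^2q\le\operatorname{Ent}_q(\phi^2)+\Big(\log\int e^{v^2/4}q\Big)\int\phi^2q\le2\int\phi'^2q+\int\phi^2q .$$
This proves the inequality on every needle with a universal constant. □

**Lemma B.6.** *Let $f$ be smooth and compactly supported. For each $y$ there is a vector field $w=(w_1,\dots,w_m)$ of $x$, locally $H^1$ on the projection of $\Omega$, such that*
$$\mathcal V_y=\sum_i\int\nabla_if\cdot w_i\,\mathrm d\mu_y,\qquad\sum_iH_i\le\rho^2\mathcal V_y,$$
*where $H_i=\int(|w_i|^2+\rho^2|\nabla w_i|^2)\,\mathrm d\mu_y$ and matrices carry the Hilbert–Schmidt norm.*

*Proof.* Let $\mu$ be the normalized $x$-marginal of $\mu_y$. By (F1), $\mu\,e^{|x|^2/(2\rho^2)}$ is log-concave. The convolution $\mu^{(j)}=\mu*\mathcal N(0,I_d/j)$ is smooth and positive, and its potential has Hessian at least $(\rho^2+1/j)^{-1}I_d$. It converges to $\mu$ in $L^1$, and locally uniformly on the projection of $\Omega$.

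Let $\mathcal A_j$ be the operator of (F5) for $\mu^{(j)}$. Choose $g_j\in C_c^\infty$ such that $-\mathcal A_jg_j$ is within $1/j$ of $f-\int f\,\mathrm d\mu^{(j)}$ in $L^2(\mu^{(j)})$. Integration by parts and (F5) give
$$\int\nabla f\cdot\nabla g_j\,\mathrm d\mu^{(j)}\to\mathbb V_\mu(f),\qquad\limsup_j\int\big(|\nabla g_j|^2+\rho^2|\nabla^2g_j|^2\big)\mathrm d\mu^{(j)}\le\rho^2\,\mathbb V_\mu(f).$$
A subsequence of $\nabla g_j$ converges weakly in $H^1_{\rm loc}$ to a field $w$. The second relation passes to the limit by lower semicontinuity. So does the first, because the contribution of the complement of a compact set $E$ is at most a constant times $\mu^{(j)}(E^c)^{1/2}$. Multiply both relations by the total mass of $\mu_y$. □

**Lemma B.7.** *Let $\tau>0$, and let $\psi:\Omega\to[0,1]$ be locally Lipschitz, with $|\nabla_i\psi|\le3/\tau$ and $s_i>\tau$ wherever $\psi>0$. Then, in the notation of Lemma B.6,*
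$$\Big|\int\psi\,\nabla_if\cdot w_i\,\mathrm d\mu_y\Big|^2\le C\Big(\int e_{i,\tau}\,\mathrm d\hat\pi_y\Big)\Big(\rho^{-2}H_i+\tau^{-2}\int_{\{\psi>0\}}|w_i|^2\,\mathrm d\mu_y\Big).$$

*Proof.* On $K$, define $g(x,z)=\mathbb E[f(x+\tau Z_i)\,|\,x+\tau Z_i\in K_z]$. As a ratio of Gaussian convolutions, $g$ is smooth in $x_i$, and
$$\nabla_ig=\tau^{-1}\operatorname{Cov}\big(f(x+\tau Z_i),Z_i\,\big|\,x+\tau Z_i\in K_z\big).$$
Where $s_i\ge\tau$, the conditioning event has probability at least $3/4$. The conditional variance of $Z_i$ in any direction is then at most $4/3$. By the Cauchy–Schwarz inequality,
$$(f-g)^2\le2e_{i,\tau},\qquad|\nabla_ig|^2\le2\tau^{-2}e_{i,\tau}\qquad\text{on }\{s_i\ge\tau\}. \tag{B.2}$$

For $\alpha>0$, let $W=\psi\,(\chi-\alpha)_+^2\,w_i$, extended by zero outside $\Omega$. For each $z$, this is a compactly supported $H^1$ field on $K_z$. With $z$ and the other blocks fixed, $\hat\pi_y$ is a multiple of a Gaussian density on the support of $W$. Integration by parts in $x_i$ gives
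$$\int\nabla_if\cdot W\,\mathrm d\hat\pi_y=\int\nabla_ig\cdot W\,\mathrm d\hat\pi_y-\int(f-g)\,\mathcal DW\,\mathrm d\hat\pi_y,$$
where $\mathcal DW=\operatorname{div}_iW-\rho^{-2}(x_i-y_i)\cdot W$. The Gaussian divergence identity ([23], Section 1.3), which follows from two more integrations by parts, reads
$$\int(\mathcal DW)^2\mathrm d\hat\pi_y=\int\big(\rho^{-2}|W|^2+\operatorname{tr}[(\nabla_iW)^2]\big)\mathrm d\hat\pi_y .$$

Both $W$ and $\mathcal DW$ vanish almost everywhere outside $\{\psi>0\}$, so (B.2) implies
$$\Big|\int\nabla_if\cdot W\,\mathrm d\hat\pi_y\Big|^2\le C\int e_{i,\tau}\,\mathrm d\hat\pi_y\int\big((\tau^{-2}+\rho^{-2})|W|^2+|\nabla_iW|^2\big)\mathrm d\hat\pi_y .$$
By (A.2) and the assumptions on $\psi$,
$$|W|\le\chi|w_i|\,\mathbb 1\{\psi>0\},\qquad|\nabla_iW|\le\chi\big(|\nabla w_i|+11\,|w_i|/\tau\big)\mathbb 1\{\psi>0\}.$$
Insert these bounds, recall that $\mu_y=\chi^2\hat\pi_y$, and let $\alpha\to0$ by dominated convergence. □

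## C. Appendix: Classical results

**(F1)** ([9]) Marginals of log-concave functions are log-concave. A measure $\gamma$ with a log-concave density satisfies $\gamma((1-u)A+uB)\ge\gamma(A)^{1-u}\gamma(B)^u$ for convex sets $A,B$ and $0\le u\le1$. If $\mu\,e^{|x|^2/(2\rho^2)}$ is log-concave, so is $(\mu*\mathcal N(0,\sigma^2I_d))\,e^{|x|^2/(2\rho^2+2\sigma^2)}$.

**(F2)** ([28], Section 7.5) If $D$ is a convex body and $E$ is a compact convex set containing $0$, then
$$|D|-|\{x:x+E\subset D\}|\le\int_{\partial D}\max_{v\in E}v\cdot\mathbf n\;\mathrm d\mathcal H^{d-1}.$$
This follows from the formula for the derivative of the volume of inner parallel bodies and the monotonicity of mixed volumes.

**(F3)** (Localization lemma, [21]) Let $F_1,F_2$ be lower semicontinuous integrable functions on $\mathbb R^N$ with positive integrals. There exist $\xi_0,\xi_1\in\mathbb R^N$ and an affine function $l\ge0$ on $[0,1]$ such that
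$$\int_0^1l(v)^{N-1}F_j((1-v)\xi_0+v\xi_1)\,\mathrm dv>0,\qquad j=1,2 .$$
The weighted segment is called a needle.

**(F4)** Let $q=e^{-U}$ be a log-concave probability density on $\mathbb R$. Its value at its mean is at least $e^{-1}\sup q$ [13], and its Poincaré constant is at most $12$ times its variance [8]. If $U$ is smooth with $U''>0$, then $\mathbb V_q(g)\le\mathbb E_q[(g')^2/U'']$ [9]. If $q\,e^{v^2/2}$ is log-concave and $q$ has mean $0$, then $\operatorname{Ent}_q(\phi^2)\le2\int\phi'^2q$ and $\int e^{v^2/4}q\le\sqrt2$ [5].

**(F5)** ([12]) Let $\mu=e^{-U}$ be a probability density on $\mathbb R^d$ with $U$ smooth and convex, and let $\mathcal A=\Delta-\nabla U\cdot\nabla$. The functions $\mathcal Ag$, $g\in C_c^\infty$, are dense among the centred functions of $L^2(\mu)$, and
$$\int(\mathcal Ag)^2\mathrm d\mu=\int\big(|\nabla^2g|^2+\nabla g\cdot\nabla^2U\,\nabla g\big)\mathrm d\mu .$$

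**(F6)** For a log-concave probability density $\pi$ on $\mathbb R^d$, we have $C_\pi\le C\sup\{\mathbb V_\pi(g):g\text{ is }1\text{-Lipschitz}\}$ [22]. For $d\ge2$, we also have $C_\pi\le C\,\|\operatorname{Cov}(\pi)\|_{\rm op}\log d$ [17].
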